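\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Solving monotone linear complementarity problems with well-scaled
random planted solutions by $n^{o(1)}$ linear solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear complementarity test problems are often built by fixing a matrix and
planting a solution. We prove that the number of linear systems needed to
solve such a problem grows more slowly than any power of the dimension $n$,
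provided that the planted solution is strictly complementary and its positive
entries are drawn independently from a fixed, known density. This density
must be supported on a compact subinterval of $(0,\infty)$ and be uniform or
strongly log-concave. For every positive semi-definite matrix, symmetric or
not, every choice of the positive variables and all large $n$, our randomized
method returns an exact solution with probability at least $1-n^{-2}$ after
$\exp(O(\sqrt{\ln n}\,\ln\ln n))$ linear solves in exact real arithmetic. The
bound contains no condition number and no input length, and it also covers
linear programs planted in the same way. The method runs Gibbs samplers at
several regularization levels and couples them through a sparse correction of
the residual. The result is asymptotic and its constants are large.
\end{abstract}

\noindent\textbf{Keywords} Complementarity $\cdot$ planted solution $\cdot$
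iteration complexity $\cdot$ regularization $\cdot$ posterior sampling

\medskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 90C05
$\cdot$ 65K05 $\cdot$ 68Q87

\section{Introduction}

This article studies how many linear systems must be solved to find a
solution of the linear complementarity problem (LCP)
\begin{align}
  y = Mx+q, \quad x\ge 0, \quad y\ge 0, \quad x^{T}y=0. \label{LCP}
\end{align}
Here $M\in\R^{n\times n}$ is positive semi-definite and need not be symmetric.
The problem contains linear and convex quadratic programming \cite{CPS}.
Path-following methods solve it in $O(\sqrt n\,L)$ iterations, where $L$ is the
input length \cite{KMY}. Later work replaces $n$ by the rank for linear
programs \cite{LS}, lowers the total arithmetic cost \cite{CLS}, or improves
the dependence on the handicap of a non-monotone matrix \cite{MVV}. In these
results the number of iterations is still bounded by a power of the dimension.

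Observed iteration counts grow much more slowly. Luo, Zhang and Xiao
\cite{LZX} report between 30 and 86 iterations of their residual
regularization path-following method for dimensions from 78 to 40216. Their
test problems follow a classical recipe \cite{RS}: they build $M$ from a
NETLIB matrix, choose a complementary pair $(x^*,y^*)$, and put $q=y^*-Mx^*$.
The matrix may be singular or very badly conditioned, while the planted
solution is well scaled. This suggests asking whether a well-scaled planted
solution is enough to remove the power of $n$, whatever the matrix.

In \cite{LZX} all positive entries of $(x^*,y^*)$ equal one. This particular
case is solved by a single linear system, as we recall in section 4. The
question becomes substantial once the entries vary, for example uniformly in
$[1,2]$. The closest results that we know are the probabilistic analyses of
interior-point methods for linear programming. Ye \cite{Ye} proves an
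$O(\sqrt n\ln n)$ iteration bound for a class of problems with well-scaled
solutions, which includes Todd's planted models \cite{Todd} with high
probability. Anstreicher, Ji, Potra and Ye \cite{AJPY} prove an expected bound
$O(n\ln n)$ for an infeasible method. The random models in these papers have
Gaussian matrices and, unlike ours, allow planted entries near zero. Even if
we are told which variables are positive, a system of linear inequalities
remains to be solved. Treating it by approximate $\ell_\infty$ regression
takes about $n^{1/3}$ least-squares solves with the method of \cite{EV}.

We answer the question for random entries. Suppose that the $n$ positive
entries are independent with a fixed, known density on a compact subinterval
of $(0,\infty)$, and that this density is uniform or strongly log-concave. We
prove that, for every positive semi-definite $M$ and every choice of the
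positive variables,
\[
  \exp\big(O(\sqrt{\ln n}\,\ln\ln n)\big)=n^{o(1)}
\]
linear solves in exact arithmetic give an exact solution with probability at
least $1-n^{-2}$, once $n$ is large (Theorem \ref{THMAIN}). The constants
depend only on the density. To our knowledge, no bound below a fixed power of
$n$ was known for this model with an arbitrary matrix. Our method is not a
path-following method, and we make no claim about the iteration count of the
method of \cite{LZX}.

The method keeps a guess of the positive variables and improves it in rounds.
Firstly, we sample the magnitudes from their conditional distribution given a
noisy copy of $q$. For a correct guess the sample is distributed like the
planted vector, and this controls every component. Then, we regard the errors
of the guess as a sparse corruption of $q$ and estimate it from
$k=O(\sqrt{\ln n})$ regularization levels at once. The main new estimate says
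that the $k$ scaled residuals together fluctuate no more than one of them
does, up to a constant. The damage caused by the corruption is therefore
divided among the $k$ levels. Finally, a splitting iteration started from a
randomly chosen level halves the expected number of errors, up to a negligible
term.

Several ingredients are known. The equality in law of a planted vector and a
posterior sample is the Nishimori identity \cite{ZK}; it is used for signal
recovery in \cite{JKDP}. Our sampling step is a form of the proximal sampler
\cite{LST,CCSW}. The estimate of the sparse corruption follows the basic
inequality for the Lasso \cite{BG}. The splitting iteration is of
Peaceman--Rachford type \cite{LM}. We also use Maurey's deviation inequality
\cite{Maurey} and a selection bound in the spirit of \cite{RZ}.

Section 2 describes the model and the method, and section 3 contains the
analysis. Section 4 applies the result to planted test problems, and section 5
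lists what remains open. We write $\|\cdot\|$ for the Euclidean norm and the
spectral norm, $e$ for the vector of ones, $t_+=\max\{t,0\}$, and $A^\dagger$
for the pseudo-inverse. The map $\clip_I$ projects each component onto the
interval $I$.

\section{Multiscale residual sampling methods}

\subsection{The planted problem and its patterns}

We work with the horizontal form
\begin{align}
  A_1x+A_2y=q, \quad x\ge0,\quad y\ge0,\quad x^Ty=0, \label{HLCP}
\end{align}
where $A_1,A_2\in\R^{n\times n}$ satisfy the monotonicity condition
\begin{align}
  A_1\Delta x+A_2\Delta y=0 \quad\Longrightarrow\quad \Delta x^T\Delta y\ge0.
  \label{MONO}
\end{align}
Problem \eqref{LCP} is the case $A_1=-M$, $A_2=I$. Taking
$\Delta x=-\Delta y$ in \eqref{MONO} shows that $A_2-A_1$ is nonsingular.
A density $\rho$ on $\R$ is called $\alpha$-strongly log-concave if
$\rho(t)\exp(\alpha t^2/2)$ is log-concave, and strongly log-concave if this
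holds for some $\alpha>0$.

\begin{assumption}\label{ASS}
The matrices $A_1,A_2$ satisfy \eqref{MONO}. They and the vector
$s^*\in\{-1,1\}^n$ are arbitrary but not random. The numbers $a_1,\dots,a_n$
are independent with a density $\rho_0$ whose support is a compact subinterval
of $(0,\infty)$. This density is uniform or strongly log-concave. We set
$(x_i^*,y_i^*)=(a_i,0)$ if $s_i^*=1$, $(x_i^*,y_i^*)=(0,a_i)$ if $s_i^*=-1$,
and $q=A_1x^*+A_2y^*$. The method is given $A_1$, $A_2$, $q$ and $\rho_0$.
\end{assumption}

Truncated normal and triangular densities are examples. After dividing $q$ by
a constant, we may assume that the support of $\rho_0$ is $[1,1+\ell]$. We
reduce the uniform case to the other one by adding a small random padding.

\begin{property}\label{PROPAD}
There are constants $K\ge2$ and $\alpha\in(0,1/4]$ and a distribution on
$[0,\infty)$, all depending only on $\rho_0$, with the following property. If
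$\xi_i$ has this distribution and is independent of $a_i$, then
$\E\xi_i\le\beta:=1/(1000K)$, and $a_i+\xi_i$ has an $\alpha$-strongly
log-concave density $\rho$ supported in $[1,K]$.
\end{property}
\begin{proof}
Let $K=\max\{2,1+2\ell\}$. If $\rho_0$ is strongly log-concave, take
$\xi_i=0$. If it is uniform, let $\xi_i$ have density proportional to
$\exp(-t/\beta)$ on $[0,\ell]$. Then $\rho(1+t)$ is proportional to
\[
  1-\exp(-t/\beta)\ \text{ on }[0,\ell],\qquad
  \exp(-(t-\ell)/\beta)-\exp(-\ell/\beta)\ \text{ on }[\ell,2\ell].
\]
On each piece, $-(\ln\rho)''\ge\beta^{-2}\exp(-\ell/\beta)$. At $t=\ell$ the
function is continuous and its slope jumps downwards.
\end{proof}

We call $s\in\{-1,1\}^n$ a \emph{pattern}. Given $s$, we put
$(b_i,w_i)=(x_i,y_i)$ if $s_i=1$ and $(b_i,w_i)=(y_i,x_i)$ otherwise. Thus $b$
collects the variables that are guessed to be positive. Exchanging the
corresponding columns of $A_1$ and $A_2$ turns the linear equation into
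\[
  Pb+Qw=q,
\]
and the pair $P,Q$ again satisfies \eqref{MONO}. The matrix
$C=Q-P=(A_2-A_1)\operatorname{diag}(s)$ is nonsingular.

Let $S=\{i:s_i\ne s_i^*\}$ and $W=W(s)=|S|$. Put $\lambda_i^*=a_i$ for
$i\in S$ and $\lambda_i^*=0$ otherwise. The planted solution is
$(b,w)=(a-\lambda^*,\lambda^*)$. For a vector $\xi$ of independent paddings,
we therefore have
\begin{align}
  \tilde q:=q+P\xi=Pc+C\lambda^*, \qquad c:=a+\xi. \label{QTILDE}
\end{align}
So a wrong pattern acts as a corruption $C\lambda^*$ of the data $Pc$, and
$\lambda^*$ has $W$ nonzero components.

\subsection{The sampling step}

We use the parameters
\begin{gather}
  R=\sqrt{20\ln n},\quad \epsilon=\frac1{8R},\quad \kappa=(\ln n)^{-2},\quad
  k=\Big\lceil\frac{10^5KR}{\alpha}\Big\rceil, \label{PAR1}\\
  \delta_j=\kappa^{2j},\quad \gamma_j=\epsilon\delta_j\quad(1\le j\le k),\quad
  \eta=\frac{\gamma_k}8,\quad T=\Big\lceil\frac{6\ln n}{\eta}\Big\rceil.
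  \label{PAR2}
\end{gather}
For $v\in\R$ and $\omega\in(0,1)$, let $D(v,\omega)$ be the $\omega$-quantile
of the density proportional to $\rho(t)\exp(-(t-v)^2/(2\epsilon^2))$. We apply
$D$ to vectors componentwise.

For a regularization level $\delta\ge0$, a vector $b$ and a data vector $o$,
the sampling step is
\begin{align}
  \mathcal G_\delta(b;o)=D(v,\omega),\quad
  v=b+\epsilon g+P^T(PP^T+\delta^2QQ^T)^\dagger
  \big(o-P(b+\epsilon g)-\epsilon\delta Qg'\big). \label{STEP}
\end{align}
At every call, $g,g'\sim\mathcal N(0,I)$ and a uniform $\omega\in(0,1)^n$ are
drawn afresh and independently.

\begin{property}\label{PROSTEP}
Fix a pattern.
\begin{itemize}
\item[(i)] Let $N\sim\mathcal N(0,PP^T+\delta^2QQ^T)$ be independent of $c$.
If $(b,o)$ has the law of $(c,Pc+\epsilon N)$, then so does
$(\mathcal G_\delta(b;o),o)$.
\item[(ii)] For all $v,v',\omega$, we have
$(1+\alpha\epsilon^2)\|D(v,\omega)-D(v',\omega)\|\le\|v-v'\|$.
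\end{itemize}
\end{property}
\begin{proof}
(i) Consider a triple $(b,v,o)$ in which $b$ has the law of $c$,
$v-b\sim\mathcal N(0,\epsilon^2I)$ and
$o-Pv\sim\mathcal N(0,\epsilon^2\delta^2QQ^T)$, these three vectors being
independent. Its marginal $(b,o)$ has the stated law. By Gaussian
conditioning, \eqref{STEP} draws $v$ from its conditional law given $(b,o)$.
By Bayes' formula, $D(v,\omega)$ is a draw from the conditional law of $b$
given $(v,o)$. Both operations preserve the law of the triple.

(ii) It suffices to treat scalars $v<v'$. The density defining $D(v,\cdot)$ is
$p_v(t)\propto\exp(vt/\epsilon^2-U(t))$, where $U$ is
$(\alpha+\epsilon^{-2})$-strongly convex on an interval and infinite outside
it. The ratio $p_{v'}/p_v$ is increasing, so $D(v,\omega)\le D(v',\omega)$.
Put $h=(v'-v)/(1+\alpha\epsilon^2)$. On the common support,
\[
  \ln\frac{p_v(t-h)}{p_{v'}(t)}
  =U(t)-U(t-h)-(\alpha+\epsilon^{-2})ht+\text{const}
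\]
is nondecreasing. Where only one density is positive, the ratio is zero on the
left and infinite on the right. A monotone likelihood ratio orders the
quantiles, so $D(v',\omega)\le D(v,\omega)+h$.
\end{proof}

\subsection{The coupling of the levels and the pattern update}

One round starts from a pattern $s$ and draws a new padding $\xi$. We set
$\Sigma_j=PP^T+\delta_j^2QQ^T$, which is positive definite. We draw independent
$g_0,\dots,g_k\sim\mathcal N(0,I)$ and, with $\delta_{k+1}=0$, form the nested
noise vectors
\begin{align}
  N_j=Pg_0+Q\sum_{i=j}^k(\delta_i^2-\delta_{i+1}^2)^{1/2}g_i
  \sim\mathcal N(0,\Sigma_j),\quad 1\le j\le k. \label{NOISE}
\end{align}
We run one sampler for each level. All levels share one estimate $\lambda_t$
of $\lambda^*$. Starting from $b_0^j=e$ and $\lambda_0=0$, we compute
\begin{align}
  r_t^j&=\Sigma_j^{-1}(\tilde q-C\lambda_t-Pb_t^j), &
  b_{t+1}^j&=\mathcal G_{\delta_j}(b_t^j;\ \tilde q-C\lambda_t+\epsilon N_j),
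  \label{CHAIN}\\
  f_t&=\sum_{j=1}^k\frac{\delta_j}{\epsilon}C^Tr_t^j, &
  \lambda_{t+1}&=\clip_{[0,K]}
  \Big(\frac{\lambda_t+\eta(f_t-4Re)}{1+\eta}\Big). \label{LAMBDA}
\end{align}

Then, we choose $j\in\{1,\dots,k\}$ and $t\in\{T+1,\dots,2T\}$ uniformly and
independently, and put
\begin{align}
  u_0=b_t^j+P^Tr_t^j,\qquad q'=\tilde q-\delta_j^2QQ^Tr_t^j. \label{START}
\end{align}
In the variables $u=b+w$ and $z=b-w$, the equation $Pb+Qw=q'$ reads
$Cz=(P+Q)u-2q'$. Since
$\|\Delta u\|^2-\|\Delta z\|^2=4\Delta b^T\Delta w$, condition \eqref{MONO}
gives
\begin{align}
  \|C^{-1}(P+Q)\|\le1. \label{NONEXP}
\end{align}
Nonnegativity and complementarity together mean $u=|z|$. We use the iteration
\begin{align}
  z_m=C^{-1}\big((P+Q)u_m-2q'\big),\qquad
  u_{m+1}=\phi(z_m):=\clip_{[1/2,\,K+1]}(|z_m|). \label{PR}
\end{align}
We stop at an index $m$ drawn uniformly from $\{0,\dots,J-1\}$, where
$J=\lceil1/\gamma_j\rceil$. The new pattern is
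\begin{align}
  s_i^+=s_i\ \text{ if }(z_m)_i>0,\qquad s_i^+=-s_i\ \text{ otherwise}.
  \label{NEWS}
\end{align}

Finally, after $O(\ln n)$ rounds, we look for a positive solution of $Pb=q$
with the unregularized step $\mathcal G_0$. Algorithm \ref{ALG} collects these
steps.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{The multiscale residual sampling method}\label{ALG}
\begin{algorithmic}[1]
\REQUIRE $A_1$, $A_2$, $q$ and the density $\rho_0$.
\ENSURE a candidate solution $(x,y)$ of \eqref{HLCP}.
\STATE Set the parameters \eqref{PAR1}--\eqref{PAR2},
$T'=\lceil2\ln n/(\alpha\epsilon^2)\rceil$ and $s=e$.
\FOR{$\lceil4\log_2n\rceil$ rounds}
\STATE Form $P,Q,C$ for $s$. Draw $\xi$ and $N_1,\dots,N_k$. Set
$\tilde q=q+P\xi$.
\STATE Run \eqref{CHAIN}--\eqref{LAMBDA} for $t=0,\dots,2T$.
\STATE Draw $j,t,m$, compute $z_m$ from \eqref{START} and \eqref{PR}, and
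replace $s$ by the pattern \eqref{NEWS}.
\ENDFOR
\STATE Form $P$ for the final pattern $s$.
\FOR{$\lceil32K^2\ln n\rceil$ independent runs}
\STATE Draw $\xi$ and $g_0\sim\mathcal N(0,I)$. Set $\tilde q=q+P\xi$ and $b=e$.
\STATE Repeat $T'$ times: $b\leftarrow\mathcal G_0(b;\ \tilde q+\epsilon Pg_0)$.
\STATE Record $b+P^\dagger(\tilde q-Pb)-\xi$.
\ENDFOR
\STATE Let $b$ be the mean of the recorded vectors and $w=0$. Return the
corresponding $(x,y)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{REMCOST}
We work in exact real arithmetic. A \emph{linear solve} applies the inverse or
pseudo-inverse of $A_2-A_1$, or of $A_1D_1A_1^T+A_2D_2A_2^T$ with nonnegative
diagonal $D_1,D_2$, to one vector. For \eqref{LCP} these matrices are $I+M$ and
$MD_1M^T+D_2$. On average over its solves, Algorithm \ref{ALG} uses $O(1)$
matrix-vector products with $A_1,A_2$ or their transposes, and $O(n)$ scalar
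operations, per solve. A scalar random draw and an evaluation of the
one-dimensional quantile $D$ count as scalar operations.
\end{remark}

\section{Convergence analysis}

Throughout this section, Assumption \ref{ASS} holds and $n\ge n_0$, where $n_0$
is large and depends only on $\rho_0$. We first study a single round.
Multiplying the linear equation by a nonsingular matrix changes none of
$b_t^j$, $\lambda_t$, $u_m$ and $z_m$. For the analysis of a round we may
therefore assume
\[
  PP^T+QQ^T=A_1A_1^T+A_2A_2^T=I.
\]
Then $\|C\|\le\sqrt2$, and all $\Sigma_j$ commute with $PP^T$. On the
eigenspace of $PP^T$ for the eigenvalue $\theta^2$, $0\le\theta\le1$, the
matrix $\Sigma_j$ acts as
\begin{align}
  \theta^2+\delta_j^2(1-\theta^2)\ge\max\{\theta^2,\delta_j^2\}. \label{EIG}
\end{align}
We write $\|d\|_j^2=d^T\Sigma_j^{-1}d$, so that
\begin{align}
  \|P^T\Sigma_j^{-1}d\|^2+\delta_j^2\|Q^T\Sigma_j^{-1}d\|^2=\|d\|_j^2.
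  \label{SPLIT}
\end{align}

We compare the iterates with auxiliary sequences, which the algorithm never
computes. Fix a non-random pattern $s$ and put $o_j=Pc+\epsilon N_j$. The
conditional law $\nu_j$ of $c$ given $o_j$ has a density proportional to
\begin{align}
  \exp\big(-\|o_j-Pb\|_j^2/(2\epsilon^2)\big)\prod_{i=1}^n\rho(b_i). \label{POST}
\end{align}
Using additional independent randomness, draw $\bar b_0^j$ from $\nu_j$. Set
$\bar b_{t+1}^j=\mathcal G_{\delta_j}(\bar b_t^j;o_j)$, with the same
$g,g',\omega$ as in \eqref{CHAIN}, and define
\[
  \bar f_t=\sum_{j=1}^k\frac{\delta_j}\epsilon C^T\Sigma_j^{-1}P(c-\bar b_t^j).
\]
The vector $\bar b_t^j$ is a function of $o_j$ and of random numbers used only
at level $j$. By Property \ref{PROSTEP}(i), given $o_j$, the vectors $c$ and
$\bar b_t^j$ are independent with law $\nu_j$.

We make this construction for all $2^n$ patterns on one probability space. The
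pattern $\hat s$ with which the round actually starts is independent of the
random numbers of that round, but it depends on $a$. Statements about laws for
a fixed $s$ therefore do not apply directly to $\hat s$. The first lemma
transfers them. We write $\overline W=\E W(\hat s)$.

\begin{lemma}\label{LEMSEL}
Suppose that random variables $\Theta_s\ge0$ satisfy
$\E\exp(\Theta_s)\le(1+n^{-3})n^{W(s)}$ for every fixed pattern $s$. Then
$\E\Theta_{\hat s}\le5\overline W\ln n+2n^{-3}$.
\end{lemma}
\begin{proof}
By Jensen's inequality,
\[
  \E[\Theta_{\hat s}-5W(\hat s)\ln n]
  \le\ln\sum_sn^{-5W(s)}\E\exp(\Theta_s)
  \le\ln\big((1+n^{-3})(1+n^{-4})^n\big)\le2n^{-3}. \qedhere
\]
\end{proof}

A random variable $\psi$ is $\sigma$-subgaussian if
$\E\exp(\tau\psi)\le\exp(\sigma^2\tau^2/2)$ for all real $\tau$. By H\"older's
inequality, the parameters $\sigma$ add when such variables are added, whether
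or not they are independent. The next lemma is the central estimate. Its point
is that the bound does not grow with $k$.

\begin{lemma}\label{LEMFORCE}
For every fixed pattern, every $t$ and every unit vector $h$, the variable
$h^T\bar f_t$ is $4$-subgaussian. Moreover, for the pattern $\hat s$, the
quantity $\Omega_t=\sum_i\big((\bar f_t)_i^2/16-R^2\big)_+$ satisfies
\begin{align}
  \E\Omega_t\le R^2\overline W+8n^{-3}. \label{OMEGA}
\end{align}
\end{lemma}
\begin{proof}
Fix $s$ and omit $t$. Let $\Pi_j$ be the spectral projector of $PP^T$ for the
eigenvalues $\theta^2$ with $\kappa\delta_j<\theta\le\delta_j/\kappa$. These
intervals are disjoint. Put
\[
  h_j=\delta_j\Sigma_j^{-1}\Pi_jCh,\qquad
  h_j'=\delta_jP^T\Sigma_j^{-1}(I-\Pi_j)Ch,\qquad
  \bar N_j=(o_j-P\bar b^j)/\epsilon.
\]
Since $P(c-\bar b^j)/\epsilon=\bar N_j-N_j$, we have
\begin{align}
  h^T\bar f=\sum_jh_j^T\bar N_j-\sum_jh_j^TN_j
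  +\frac1\epsilon\sum_j(h_j')^T(c-\bar b^j). \label{THREE}
\end{align}

Outside the $j$th interval,
$\delta_j\theta/\max\{\theta^2,\delta_j^2\}\le\kappa$. Hence \eqref{EIG} gives
$\|h_j'\|\le\sqrt2\kappa$. The vectors $c$ and $\bar b^j$ have the same law,
with independent components in $[1,K]$. Applying Hoeffding's lemma to each of
them shows that the last term of \eqref{THREE} is
$(\sqrt2\,k\kappa K/\epsilon)$-subgaussian.

For the middle term, put $\zeta_1=N_1$ and
$\zeta_j=N_j-\Sigma_j\Sigma_{j-1}^{-1}N_{j-1}$ for $j\ge2$. By \eqref{NOISE},
$\E N_jN_i^T=\Sigma_j$ for $i\le j$. Thus $\zeta_j$ is a centered Gaussian
vector, independent of $(c,N_1,\dots,N_{j-1})$, whose covariance is at most
$\Sigma_j$. By \eqref{EIG}, the Gaussian variable $\sum_jh_j^T\zeta_j$ has
variance at most
\[
  \sum_jh_j^T\Sigma_jh_j\le\sum_j\|\Pi_jCh\|^2\le2.
\]
Each remainder
$h_j^T(N_j-\zeta_j)=\delta_j(\Pi_jCh)^T\Sigma_{j-1}^{-1}N_{j-1}$ is centered
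Gaussian with variance at most $2\delta_j^2/\delta_{j-1}^2=2\kappa^4$. So the
middle term is $\sqrt2(1+k\kappa^2)$-subgaussian.

For the first term, put $\bar\zeta_1=\bar N_1$ and
\[
  \bar\zeta_j=\bar N_j-\Sigma_j\Sigma_{j-1}^{-1}(o_{j-1}-P\bar b^j)/\epsilon,
  \qquad j\ge2.
\]
Let $\mathcal F_j=(o_1,\dots,o_j,\bar b^1,\dots,\bar b^j)$. The differences
$o_i-o_j$, $i<j$, are jointly independent of $(c,o_j)$. Hence, given
$(\mathcal F_{j-1},o_j)$, both $c$ and $\bar b^j$ have law $\nu_j$. Replacing
$\bar b^j$ by $c$ turns $(\bar N_j,\bar\zeta_j)$ into $(N_j,\zeta_j)$.
Therefore $(\mathcal F_{j-1},\bar N_j,\bar\zeta_j)$ has the law of
$(\mathcal F_{j-1},N_j,\zeta_j)$. In particular, $\bar\zeta_j$ is independent
of $\mathcal F_{j-1}$. Since $\bar\zeta_j$ is a function of $\mathcal F_j$, the
vectors $\bar\zeta_1,\dots,\bar\zeta_k$ are independent, with the same laws as
$\zeta_1,\dots,\zeta_k$. Also $\bar N_j-\bar\zeta_j$ has the law of
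$N_j-\zeta_j$. The bound for the middle term thus holds for the first term too.

Altogether, $h^T\bar f$ has parameter
$\sqrt2(2+2k\kappa^2+k\kappa K/\epsilon)$. This is at most $4$, because
$k\kappa/\epsilon=O(1/\ln n)$.

Now let $\psi=\bar f/4$ and $B\subset\{1,\dots,n\}$. For an independent
standard Gaussian vector $g\in\R^{B}$,
\[
  \E\exp(\|\psi_B\|^2/4)=\E\exp(g^T\psi_B/\sqrt2)
  \le\E\exp(\|g\|^2/4)=2^{|B|/2}.
\]
Since $\Omega=\max_B(\|\psi_B\|^2-R^2|B|)$ and $\exp(-R^2/4)=n^{-5}$, summing
over $B$ gives $\E\exp(\Omega/4)\le(1+\sqrt2\,n^{-5})^n\le1+n^{-3}$. Lemma
\ref{LEMSEL} yields \eqref{OMEGA}.
\end{proof}

We measure the distance from the auxiliary sequences by
\begin{align}
  \Delta_t^j=b_t^j-\bar b_t^j,\quad
  d_t^j=C(\lambda^*-\lambda_t)-P\Delta_t^j,\quad
  \mathcal E_t^j=\gamma_j\|\Delta_t^j\|^2+\frac{\delta_j}\epsilon\|d_t^j\|_j^2.
  \label{ERR}
\end{align}

\begin{lemma}\label{LEMENERGY}
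For the pattern $\hat s$ and the random indices $j,t$ of \eqref{START},
\[
  \E\,\mathcal E_t^j\le(\overline W+n^{-3})/2000.
\]
\end{lemma}
\begin{proof}
The inequalities up to \eqref{LYAP} hold for every pattern and every outcome.
Put
\[
  X_t=\sum_j\frac{\delta_j}\epsilon\|\Delta_t^j\|^2,\quad
  Y_t=\sum_j\frac{\delta_j}\epsilon\|d_t^j\|_j^2,\quad
  Z_t=\|\lambda_t-\lambda^*\|^2.
\]
By \eqref{QTILDE},
$\varphi_t:=f_t-\bar f_t=\sum_j(\delta_j/\epsilon)C^T\Sigma_j^{-1}d_t^j$. From
\eqref{EIG} and the Cauchy--Schwarz inequality, we obtain
\begin{align}
  \eta\|\varphi_t\|^2\le\frac{2\eta}{\epsilon^2}\Big(\sum_j\|d_t^j\|_j\Big)^2
  \le\frac{2\eta}{\epsilon^2}\cdot\frac{2\epsilon}{\delta_k}\,Y_t=\frac{Y_t}2.
  \label{PHI}
\end{align}

The vectors $v$ in the actual and the auxiliary sampling step differ by
$\Delta_t^j+P^T\Sigma_j^{-1}d_t^j$. Expand its squared norm and substitute
$P\Delta_t^j=C(\lambda^*-\lambda_t)-d_t^j$. Property \ref{PROSTEP}(ii) and
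\eqref{SPLIT} then give
\[
  (1+2\alpha\epsilon^2)\|\Delta_{t+1}^j\|^2\le\|\Delta_t^j\|^2
  +2(\lambda^*-\lambda_t)^TC^T\Sigma_j^{-1}d_t^j-\|d_t^j\|_j^2.
\]
We multiply by $\delta_j/\epsilon$ and sum over $j$:
\begin{align}
  (1+2\alpha\epsilon^2)X_{t+1}+Y_t\le X_t+2(\lambda^*-\lambda_t)^T\varphi_t.
  \label{INEQX}
\end{align}

Since $\lambda^*\in[0,K]^n$, the projection in \eqref{LAMBDA} satisfies
\[
  \big((1+\eta)\lambda_{t+1}-\lambda_t-\eta(f_t-4Re)\big)^T
  (\lambda_{t+1}-\lambda^*)\le0.
\]
Using $2\lambda_{t+1}^T(\lambda_{t+1}-\lambda^*)\ge Z_{t+1}-K^2W$, we get
\begin{align}
  \frac{Z_{t+1}-Z_t+\|\lambda_{t+1}-\lambda_t\|^2}\eta+Z_{t+1}
  \le K^2W+2(\varphi_t+\bar f_t-4Re)^T(\lambda_{t+1}-\lambda^*). \label{INEQZ}
\end{align}
By \eqref{PHI},
$2\varphi_t^T(\lambda_{t+1}-\lambda_t)\le\|\lambda_{t+1}-\lambda_t\|^2/\eta+Y_t/2$.
Furthermore, because $\lambda_{t+1},\lambda^*\in[0,K]^n$,
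\[
  (\bar f_t-4Re)^T(\lambda_{t+1}-\lambda^*)
  \le8R\|\lambda^*\|_1+K\sum_i\big(|(\bar f_t)_i|-4R\big)_+
  \le8KRW+\frac{2K}R\Omega_t.
\]
We add \eqref{INEQX} and \eqref{INEQZ}. With $\Phi_t=X_t+Z_t/\eta$, this gives
\begin{align}
  \Phi_{t+1}+2\alpha\epsilon^2X_{t+1}+Z_{t+1}+\frac{Y_t}2
  \le\Phi_t+(K^2+16KR)W+\frac{4K}R\Omega_t. \label{LYAP}
\end{align}

Now take $s=\hat s$. By \eqref{OMEGA}, the sum of the last two terms has
expectation at most $F:=21KR\overline W+n^{-3}$. Since
$\eta\le2\alpha\epsilon^2$, the left side of \eqref{LYAP} is at least
$(1+\eta)\Phi_{t+1}$. We also have $\Phi_0\le2nK^2/\eta$ and
$(1+\eta)^{-T}\le n^{-5}$. Hence
\[
  \E\Phi_T\le(2K^2n^{-4}+F)/\eta\le2F/\eta\le TF.
\]
Summing \eqref{LYAP} over $t=T,\dots,2T$ and using $\alpha\le1/4$, we obtain
\[
  \frac{2\alpha}T\sum_{t=T+1}^{2T}\E[\epsilon^2X_t+Y_t]\le3F.
\]
Finally, $\epsilon^2X_t+Y_t=\sum_j\mathcal E_t^j$. For uniform $j$ and $t$ we
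thus have $\E\,\mathcal E_t^j\le3F/(2\alpha k)$, and the choice of $k$ gives
the claim.
\end{proof}

The auxiliary sample belongs to the guessed pattern. To relate it to the true
pattern, we need a nearby point that behaves like $c$ on $S$. Fix $j,t$ and
define
\begin{gather*}
  \pi(b)=b+P^T\Sigma_j^{-1}(o_j-Pb),\qquad
  |b|_*^2=\alpha\|b\|^2+\|Pb\|_j^2/\epsilon^2,\\
  G=\{b\in[1,K]^n:\ \|\pi(b)-b\|_\infty\le1/8\}.
\end{gather*}

\begin{lemma}\label{LEMREF}
For the pattern $\hat s$, we have $\Pr[c\notin G]\le2n^{-9}$. There is a
random variable $\Theta\ge0$ with $\E\Theta\le5\overline W\ln n+2n^{-3}$ such
that, whenever $c\in G$, some $b'\in G$ satisfies
\begin{align}
  |b'-\bar b_t^j|_*^2=4\Theta,\qquad
  |\pi(b')_i-\pi(c)_i|\le(K+1)/n\quad(i\in S). \label{REF}
\end{align}
\end{lemma}
\begin{proof}
For a fixed pattern, $\pi(c)-c=\epsilon P^T\Sigma_j^{-1}N_j$ is centered
Gaussian with covariance at most $\epsilon^2I$. Since $\epsilon R=1/8$, we get
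$\Pr[c\notin G]\le2n\exp(-R^2/2)=2n^{-9}$. This also holds for $\hat s$, which
is independent of $g_0,\dots,g_k$.

Fix $s$ again and cut $[0,K+1)$ into $n$ equal intervals. Partition $G$ into
at most $n^{W}$ cells according to the intervals containing $\pi(b)_i$,
$i\in S$. The cells are determined by $o_j$. If $c\in G$, let $4\Theta_s$ be
the squared $|\cdot|_*$-distance from $\bar b_t^j$ to the cell of $c$.
Otherwise let $\Theta_s=0$. In the first case, a nearest point $b'$ in the
closure of that cell lies in $G$ and satisfies \eqref{REF}.

By \eqref{POST}, $\nu_j$ has a density $\exp(-V)$ with $V-|\cdot|_*^2/2$
convex. For such a measure and any Borel set $B$ of positive measure, Maurey's
inequality \cite{Maurey} states that
\[
  \int\exp\big(\operatorname{dist}_*(b,B)^2/4\big)\,d\nu_j(b)\le1/\nu_j(B).
\]
(It is the midpoint Pr\'ekopa--Leindler inequality for the functions
$\exp(\operatorname{dist}_*(\cdot,B)^2/4-V)$, $1_B\exp(-V)$ and $\exp(-V)$.)
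Given $o_j$, the vectors $c$ and $\bar b_t^j$ are independent with law
$\nu_j$. Each cell $B$ of positive measure therefore contributes at most
$\nu_j(B)/\nu_j(B)=1$ to $\E[\exp(\Theta_s)\mid o_j]$. Thus
$\E\exp(\Theta_s)\le n^{W(s)}+2n^{-9}$. We apply Lemma \ref{LEMSEL} and take
$\Theta=\Theta_{\hat s}$.
\end{proof}

\begin{lemma}\label{LEMPR}
Let $W_m$ be the number of errors in the pattern that \eqref{NEWS} forms from
$z_m$. If $c\in G$, then
\[
  \frac1J\sum_{m=0}^{J-1}W_m\le240\,\mathcal E_t^j
  +\frac{960\gamma_j}\alpha\Theta
  +72(K+1)\sum_{i\in S}\Big(\xi_i+\frac{K+1}n\Big).
\]
\end{lemma}
\begin{proof}
We omit the indices $j,t$, except in the norm $\|\cdot\|_j$. Take $b'$ from
Lemma \ref{LEMREF} and put
\begin{align}
  b^\circ&=c-\lambda^*+\pi(b')-\pi(c)=b'-\lambda^*+P^T\Sigma^{-1}P(c-b'),
  \label{BCIRC}\\
  d'&=d+P(b'-\bar b),\qquad p=\delta^2Q^T\Sigma^{-1}d',\nonumber\\
  u^\circ&=b^\circ+\lambda^*,\qquad z^\circ=b^\circ-\lambda^*.\nonumber
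\end{align}
From \eqref{QTILDE} and \eqref{ERR}, we have $\Sigma r=P(c-b')+d'$.
Substitution in \eqref{START} gives
\begin{align}
  Pb^\circ+Q(\lambda^*-p)=q',\qquad u_0-u^\circ=b-b'+P^T\Sigma^{-1}d'.
  \label{IDENT}
\end{align}
The first identity says that the affine map $u_m\mapsto z_m$ of \eqref{PR}
sends $u^\circ-p$ to $z^\circ+p$. By \eqref{NONEXP},
\begin{align}
  \|z_m-z^\circ\|\le\|u_m-u^\circ\|+2\|p\|. \label{LINSTEP}
\end{align}

Next, we study the map $\phi$. For $i\notin S$, \eqref{BCIRC} and $b',c\in G$
give $|b_i^\circ-b_i'|\le1/4$, so $b_i^\circ\in[3/4,K+1/4]$. For $i\in S$,
\eqref{REF} gives $|b_i^\circ-\xi_i|\le(K+1)/n$. Define
\[
  (\bar z_i,\chi_i)=(b_i^\circ,0)\quad(i\notin S),\qquad
  (\bar z_i,\chi_i)=(-a_i,b_i^\circ)\quad(i\in S).
\]
Then $u^\circ=|\bar z|+\chi$ and $z^\circ=\bar z+\chi$, with
$1/2\le|\bar z_i|\le K+1$ and $|z_i^\circ|\le K+1$. An error of the new pattern
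at $i$ implies $(z_m)_i\bar z_i\le0$.

For real $\tau$ with $|\tau|\le K+1$, we claim that
\begin{align}
  (\phi(\tau)-|\bar z_i|)^2\le(\tau-\bar z_i)^2
  -\tfrac14\,1\{\tau\bar z_i\le0\}. \label{SCALAR}
\end{align}
If $\tau\bar z_i>0$, this holds because $\phi$ is $1$-Lipschitz and
$\phi(\bar z_i)=|\bar z_i|$. If $\tau\bar z_i\le0$ and $|\tau|\le1/2$, the left
side is $(|\bar z_i|-1/2)^2\le\bar z_i^2-1/4$. If $\tau\bar z_i\le0$ and
$|\tau|>1/2$, the left side is $(\tau-\bar z_i)^2-4|\tau\bar z_i|$. This proves
\eqref{SCALAR}.

Subtracting $\chi_i$ inside both squares changes their difference by at most
$6(K+1)|\chi_i|$. Hence
\[
  (\phi(\tau)-u_i^\circ)^2\le(\tau-z_i^\circ)^2
  -\tfrac14\,1\{\tau\bar z_i\le0\}+6(K+1)|\chi_i|.
\]
This extends to all real $\tau$. Indeed, clipping $\tau$ to $[-K-1,K+1]$ keeps
$\phi(\tau)$ and the sign of $\tau$, and does not increase $|\tau-z_i^\circ|$.

Put $V_m=\|u_m-u^\circ\|^2$. We sum over $i$ and use \eqref{LINSTEP} to get
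\[
  V_{m+1}+W_m/4\le(1+\gamma)V_m+8\|p\|^2/\gamma+6(K+1)\|\chi\|_1.
\]
Multiply by $(1+\gamma)^{-m-1}\in[1/3,1]$, sum over $m<J$, and divide by
$J\ge1/\gamma$. This yields
\begin{align}
  \frac1{12J}\sum_{m<J}W_m\le\gamma V_0+8\|p\|^2/\gamma+6(K+1)\|\chi\|_1.
  \label{AVG}
\end{align}
By \eqref{SPLIT} and \eqref{IDENT}, we have $\|p\|\le\delta\|d'\|_j$ and
$V_0\le2\|b-b'\|^2+2\|d'\|_j^2$. Since
$\delta^2/\gamma=\delta/\epsilon=\gamma/\epsilon^2$, it follows that
\[
  \gamma V_0+\frac{8\|p\|^2}\gamma
  \le10\Big(\gamma\|b-b'\|^2+\frac\delta\epsilon\|d'\|_j^2\Big)
  \le20\Big(\mathcal E+\frac\gamma\alpha|b'-\bar b|_*^2\Big).
\]
Inserting this and \eqref{REF} in \eqref{AVG} completes the proof.
\end{proof}

These estimates show that the rounds find the planted pattern.

\begin{theorem}\label{THPATTERN}
Under Assumption \ref{ASS} and for $n\ge n_0$, every round of Algorithm
\ref{ALG} satisfies
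\begin{align}
  \E W(s^+)\le\tfrac12\,\E W(\hat s)+3n^{-3}. \label{HALVE}
\end{align}
The final pattern equals $s^*$ with probability at least $1-7n^{-3}$.
\end{theorem}
\begin{proof}
We take expectations of the three terms in Lemma \ref{LEMPR}. By Lemma
\ref{LEMENERGY}, the first contributes at most $0.12(\overline W+n^{-3})$. By
Lemma \ref{LEMREF} and $\gamma_j\le(\ln n)^{-4}$, the second contributes at
most $0.12(\overline W+n^{-3})$. The padding is independent of $\hat s$, so the
third contributes at most
\[
  72(K+1)\big(\beta+(K+1)/n\big)\overline W\le0.12\,\overline W.
\]
The event $c\notin G$ contributes at most $2n^{-8}$. This proves
\eqref{HALVE}. Initially $W\le n$. After $\lceil4\log_2n\rceil$ rounds we thus
have $\Pr[W\ge1]\le\E W\le n^{-3}+6n^{-3}$.
\end{proof}

\begin{remark}
With one level, the same argument bounds $\E W(s^+)$ only by a multiple of
$R\,\overline W$, apart from a negligible term. The $k$ levels divide this
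factor by $k$. If the parameter in Lemma \ref{LEMFORCE} grew like $\sqrt k$,
the argument would need $k$ of order $\ln n$, and $1/\gamma_k$ would no longer
be $n^{o(1)}$.
\end{remark}

\begin{theorem}\label{THMAIN}
Let Assumption \ref{ASS} hold. There are constants $n_0$ and $C_0$, depending
only on $\rho_0$, such that the following holds for $n\ge n_0$. With
probability at least $1-n^{-2}$ over $a$ and its own random choices, Algorithm
\ref{ALG} returns an exact, strictly complementary solution of \eqref{HLCP}.
In the model of Remark \ref{REMCOST}, it always uses at most
\[
  \exp\big(C_0\sqrt{\ln n}\,\ln\ln n\big)
\]
linear solves, with at most $C_0(\ln n)^{3/2}$ different matrices.
\end{theorem}
\begin{proof}
We analyze the second loop for the fixed pattern $s^*$, without conditioning
on the outcome of the first loop. Then $q=Pa$. In one run, $\tilde q=Pc$ and
the data vector is $o=Pc+\epsilon Pg_0$. Start an auxiliary sequence from the
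conditional law of $c$ given $o$, and drive it with the same random numbers as
the run. Let $b$ and $\bar b$ be the two iterates after $T'$ steps.

At each step, the difference of the two vectors $v$ is the image of the
difference of the iterates under the orthogonal projector $I-P^\dagger P$.
Property \ref{PROSTEP}(ii) gives
\[
  \|b-\bar b\|\le(1+\alpha\epsilon^2)^{-T'}K\sqrt n\le K/\sqrt n\le1/4.
\]
We decompose
\[
  b+P^\dagger(\tilde q-Pb)=\bar b+P^\dagger(o-P\bar b)
  -\epsilon P^\dagger Pg_0+(I-P^\dagger P)(b-\bar b).
\]
By Property \ref{PROSTEP}(i), the vector $P^\dagger(o-P\bar b)$ has the law of
$\epsilon P^\dagger Pg_0$. With probability at least $1-4n^{-9}$, both have
maximum norm at most $\epsilon R=1/8$. Since $\bar b\ge e$, the left side is
then at least $e/2$.

By Hoeffding's inequality, with probability at least $1-n^{-3}$ the mean of
the $\lceil32K^2\ln n\rceil$ padding vectors is at most $(\beta+1/4)e<e/2$.
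Hence the mean of the recorded vectors is positive with probability at least
$1-2n^{-3}$. Each recorded vector solves $Pb=q$, because $\tilde q$ lies in the
range of $P$. The mean, together with $w=0$, is then a strictly complementary
solution.

The algorithm can fail only if its final pattern differs from $s^*$, or if the
second loop fails when run with $s^*$. By Theorem \ref{THPATTERN}, the total
probability is at most $9n^{-3}\le n^{-2}$.

Each round uses $O(kT)$ solves with the $k$ matrices $\Sigma_j$, and at most
$\lceil1/\gamma_k\rceil$ solves with $A_2-A_1$. Here $k=O(\sqrt{\ln n})$,
$T=O(\gamma_k^{-1}\ln n)$ and $1/\gamma_k=8R(\ln n)^{4k}$. There are $O(\ln n)$
rounds. The second loop uses $O((\ln n)^3)$ solves with $PP^T$. The stated
bounds follow.
\end{proof}

\section{Planted test problems}

We now return to the construction that motivated the result. This section
reports no computations. The test matrices of \cite{LZX} have the form
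\begin{align}
  M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix}, \label{SKEW}
\end{align}
where $A$ is a NETLIB matrix or a dense perturbation of one. The planted pair
there satisfies $x^*+y^*=e$, so $x^*$ is the solution of $(I+M)x=e-q$.

A similar shortcut finds the pattern when the magnitudes are nearly constant.
Suppose that they are independent in $[1,1+\ell]$, and solve
$Cz=(P+Q)\E a-2q$. By \eqref{NONEXP} and Hoeffding's inequality, a given
component of $z$ has the wrong sign with probability at most
$\exp(-2/\ell^2)$. All signs are right with high probability if
$\ell\le1/\sqrt{\ln n}$. For a fixed $\ell$, this bound allows a constant
fraction of errors. Theorem \ref{THMAIN} covers every fixed $\ell$. For
example, it applies to every matrix \eqref{SKEW} when the planted ones are
replaced by independent uniform numbers in $[1,2]$.

The horizontal form also gives a statement for linear programs in standard
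form.

\begin{corollary}
Let $A$ be any matrix with $n$ columns and full row rank, and let the columns
of $Z$ be a basis of its null space. Let $(x^*,y^*)$ be drawn as in Assumption
\ref{ASS}. Put $b_0=Ax^*$ and $c_0=A^T\mu+y^*$, where $\mu$ is arbitrary.
Given $A,Z,b_0,c_0$ and $\rho_0$, and for $n\ge n_0$, Algorithm \ref{ALG} finds
an optimal solution and an optimal dual slack of
\[
  \min\ c_0^Tx\quad\text{subject to}\quad Ax=b_0,\ x\ge0,
\]
with the probability and the number of linear solves in Theorem \ref{THMAIN}.
\end{corollary}
\begin{proof}
The optimality conditions are \eqref{HLCP} with
\[
  A_1=\begin{bmatrix}A\\0\end{bmatrix},\quad
  A_2=\begin{bmatrix}0\\Z^T\end{bmatrix},\quad
  q=\begin{bmatrix}b_0\\Z^Tc_0\end{bmatrix}=A_1x^*+A_2y^*.
\]
The null spaces of $A$ and $Z^T$ are orthogonal, so \eqref{MONO} holds.
\end{proof}

\section{Conclusions}

We have shown that $n^{o(1)}$ linear solves suffice, with high probability and
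in exact arithmetic, for a monotone linear complementarity problem whose
solution is planted as in Assumption \ref{ASS}. The matrix and the set of
positive variables are arbitrary. The solution need not be unique, and the
method may return a solution other than the planted one.

The result has clear limits. The density of the magnitudes must be known, and
its support must stay away from zero. The constants $n_0$ and $C_0$ are far too
large for Algorithm \ref{ALG} to be used as stated. We do not know whether a
polylogarithmic number of solves suffices, whether the theorem extends to
magnitudes that are uniform on $[0,1]$, or whether a path-following method can
attain a comparable bound for every matrix.

\begin{thebibliography}{99}

\bibitem{AJPY} Anstreicher, K.M., Ji, J., Potra, F.A., Ye, Y.: Probabilistic
analysis of an infeasible-interior-point algorithm for linear programming.
Math. Oper. Res. 24, 176--192 (1999)

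\bibitem{BG} B\"uhlmann, P., van de Geer, S.: Statistics for High-Dimensional
Data. Springer, Heidelberg (2011)

\bibitem{CCSW} Chen, Y., Chewi, S., Salim, A., Wibisono, A.: Improved analysis
for a proximal algorithm for sampling. In: Conference on Learning Theory (2022)

\bibitem{CLS} Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the
current matrix multiplication time. J. ACM 68(1) (2021)

\bibitem{CPS} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear
Complementarity Problem. SIAM, Philadelphia (2009)

\bibitem{EV} Ene, A., Vladu, A.: Improved convergence for $\ell_1$ and
$\ell_\infty$ regression via iteratively reweighted least squares. In:
International Conference on Machine Learning (2019)

\bibitem{JKDP} Jalal, A., Karmalkar, S., Dimakis, A.G., Price, E.:
Instance-optimal compressed sensing via posterior sampling. In: International
Conference on Machine Learning (2021)

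\bibitem{KMY} Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm
for a class of linear complementarity problems. Math. Program. 44, 1--26 (1989)

\bibitem{LST} Lee, Y.T., Shen, R., Tian, K.: Structured logconcave sampling
with a restricted Gaussian oracle. In: Conference on Learning Theory (2021)

\bibitem{LS} Lee, Y.T., Sidford, A.: Path finding I: Solving linear programs
with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1312.6677
(2013)

\bibitem{LM} Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two
nonlinear operators. SIAM J. Numer. Anal. 16, 964--979 (1979)

\bibitem{LZX} Luo, X.-L., Zhang, S., Xiao, H.: Residual regularization
path-following methods for linear complementarity problems. arXiv:2205.10727
(2022)

\bibitem{MVV} Ma, H., V\'egh, L.A., Vladu, A.: Newton steps are faster for
linear complementarity problems. arXiv:2611.07815 (2026)

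\bibitem{Maurey} Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. 1,
188--197 (1991)

\bibitem{RS} Rosen, J.B., Suzuki, S.: Construction of nonlinear programming
test problems. Commun. ACM 8, 113 (1965)

\bibitem{RZ} Russo, D., Zou, J.: Controlling bias in adaptive data analysis
using information theory. In: Artificial Intelligence and Statistics (2016)

\bibitem{Todd} Todd, M.J.: Probabilistic models for linear programming. Math.
Oper. Res. 16, 671--693 (1991)

\bibitem{Ye} Ye, Y.: Toward probabilistic analysis of interior-point algorithms
for linear programming. Math. Oper. Res. 19, 38--52 (1994)

\bibitem{ZK} Zdeborov\'a, L., Krzakala, F.: Statistical physics of inference:
thresholds and algorithms. Adv. Phys. 65, 453--552 (2016)

\end{thebibliography}

\end{document}
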